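# The price of replacing suction and blowing by tangential boundary control in steady Navier-Stokes flow

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare general and tangential Dirichlet controls for the steady Navier-Stokes equations in smooth bounded domains of $\mathbb R^n$, $n=2,3$. Consider a smooth flow whose control has zero net flux through a connected control boundary. Away from that boundary, it is a limit of flows with tangential controls and exactly the same total force on the body. The viscosity $\nu$ is arbitrary and the linearized equation need not be uniquely solvable, but no bound is imposed on the tangential controls. We determine the price of this replacement up to a factor of at most $\sqrt3$. The least limiting value of the squared velocity error, weighted by the distance to the body, lies between $2\nu K$ and $2\sqrt{5-n}\,\nu K$. Here $K$ is the cost of optimally transporting the suction to the blowing along the control boundary.

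**Keywords.** Boundary control, Navier-Stokes, tangential controls, lift, drag constraint, optimal transport.

**AMS subject classifications.** Primary: 76D55, Secondary: 35Q30, 49Q22

## 1 Introduction

John and Wachsmuth [5] maximize the lift of a body by suction and blowing under a drag constraint. Their force functional contains the momentum flux of the control, which is not weakly continuous. To prove existence they restrict the controls, and one admissible restriction is $u\cdot\mathbf n=0$. The surface then slides along itself and no fluid crosses it. We ask what is lost by this restriction, and what it costs to make up for the loss.

Let $\Omega\subset\mathbb R^n$, $n=2,3$, be a bounded domain with $C^\infty$ boundary $\Gamma$ and outer normal $\mathbf n$. The surface $\Gamma_b$ of the body is a connected component of $\Gamma$. The control boundary $\Gamma_c$ is either $\Gamma_b$ or a connected smooth subdomain of it. For $n=2$ the latter means an open arc with distinct endpoints. A *control* is a field $u\in C_c^\infty(\Gamma_c)^n$ with $\int u\cdot\mathbf n\,d\gamma=0$. A *state* is a solution $y\in C^\infty(\bar\Omega)^n$ of

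$$
\begin{aligned}
-\nu\Delta y+(y\cdot\nabla)y+\nabla p&=0&&\text{in }\Omega,\\
\operatorname{div}y&=0&&\text{in }\Omega,\\
y&=u&&\text{on }\Gamma_b,\\
y&=g&&\text{on }\Gamma\setminus\Gamma_b,
\end{aligned}\tag{1.1}
$$

for some control $u$, where the smooth field $g$ is fixed. The state is *tangential* if $u\cdot\mathbf n=0$. The total force on the body, including the reaction of the jets, is

$$
F(y)=-\int_{\Gamma_b}\Big(\nu\frac{\partial y}{\partial\mathbf n}-p\mathbf n-(y\cdot\mathbf n)y\Big)d\gamma .
$$

For tangential states, its components are the lift and drag of [5].

Put $d(x)=\operatorname{dist}(x,\Gamma_b)$ and $\Omega_\varepsilon=\{x\in\Omega:\operatorname{dist}(x,\Gamma_c)>\varepsilon\}$. An *imitation* of a state $y$ is a sequence of tangential states $y_k$ converging to $y$ in $L^2(\Omega_\varepsilon)$ for every $\varepsilon>0$. We define the price of $y$ as

$$
E(y)=\inf\Big\{\liminf_{k\to\infty}\int_\Omega d\,|y_k-y|^2dx:\ (y_k)\text{ is an imitation of }y\Big\}.
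$$

Let $K(u\cdot\mathbf n)$ be the Kantorovich distance, measured within $\Gamma_c$, between the positive and negative parts of $u\cdot\mathbf n$. Our main result, Theorem 4.1, says that every state satisfies

$$
2\nu K(u\cdot\mathbf n)\le E(y)\le C_n\,\nu K(u\cdot\mathbf n),\qquad C_2=2\sqrt3,\quad C_3=2\sqrt2. \tag{1.2}
$$

The upper bound is achieved with $F(y_k)=F(y)$. The constants do not depend on the domain, the flow or the Reynolds number.

We briefly discuss related work. A wall layer with varying mass flux acts on the outer flow like transpiration. This observation is due to Lighthill [8]; see [6] for textured walls. The creation of mean flow by oscillations is known as streaming [9], and pumping by two frequencies at third order is studied in [7]. The closest rigorous results are the preprints [11, 12], which use oscillating wall velocities to prove controllability of the time-dependent equations. In particular, [11] passes to tangential controls through finitely many oscillating layers and estimates their residuals by Hardy's inequality. The layers in Section 3 are of this kind, and we claim no novelty for the mechanism itself.

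To our knowledge, both inequalities in (1.2) are new, as is the link with optimal transport. The upper bound needs more than the existence of layers. In the plane, a weak tangential oscillation carries mass only at third order in its amplitude, while its cost is of second order. We therefore use layers that also oscillate in the normal direction, and remove the resulting errors by a feedback iteration. In addition, the steady linearization may fail to be invertible, and we do not make the non-singularity assumption of [5].

We do not determine the exact constant in (1.2). Our controls grow without bound along an imitation, so the upper bound does not apply under fixed pointwise control constraints. Consequences for lift maximization are given in Section 5.

## 2 Preliminary results

### 2.1 Notation

Replacing $y$ by $y/\nu$, we take $\nu=1$ in Sections 2 and 3 and in all proofs. We write $\mathcal Q(\Sigma)$ for the smooth tangent fields with compact support in an open set $\Sigma\subset\Gamma_b$.

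Fix a collar $\{d<2d_0\}$ whose closure avoids $\Gamma\setminus\Gamma_b$ and in which the nearest point map $s(x)\in\Gamma_b$ is smooth. Let $\chi_0(d)$ be a smooth cut-off that equals one near $d=0$ and vanishes for $d\ge d_0$. Let $C_H$ be the constant in Hardy's inequality $\|w/d\|_{L^2}\le C_H\|\nabla w\|_{L^2}$ on $H_0^1(\Omega)^n$.

Let $\mathbf V$ be the space of solenoidal fields in $H_0^1(\Omega)^n$. If $\Gamma_b\ne\Gamma$, let $\mathbf X$ be the space of solenoidal $H^1$ fields that are constant on $\Gamma_b$ and vanish on $\Gamma\setminus\Gamma_b$. Cutting off a potential of the constant field $\vec e$ gives a smooth $\varphi_{\vec e}\in\mathbf X$ equal to $\vec e$ on $\{d<d_0\}$. These fields and $\mathbf V$ span $\mathbf X$. If $\Gamma_b=\Gamma$, then $F=0$ and we put $\mathbf X=\mathbf V$.

Define

$$
\langle\mathcal A(y),\phi\rangle=\int_\Omega(\nabla y-y\otimes y):\nabla\phi\,dx,\qquad\phi\in\mathbf X .
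$$

Every state satisfies

$$
\langle\mathcal A(y),\phi\rangle=-F(y)\cdot\phi|_{\Gamma_b}. \tag{2.1}
$$

Conversely, a solenoidal $H^1$ field with boundary values as in (1.1) is a state if $\mathcal A(y)$ vanishes on $\mathbf V$. This is the regularity theorem for weak solutions with smooth data [3]. We also use Bogovskii's bounded linear right inverse of the divergence, which maps mean-free $L^2$ functions to $H_0^1(\Omega)^n$ [3].

### 2.2 The transport cost

On a connected open set $\Sigma\subset\Gamma_b$, every mean-free $m\in C_c^\infty(\Sigma)$ is the surface divergence of a field in $\mathcal Q(\Sigma)$. For $\Sigma=\Gamma_c$ we set

$$
K(m)=\sup\Big\{\int_{\Gamma_b}hm\,d\gamma:\ h\in C^\infty(\Gamma_b),\ |\nabla_\Gamma h|\le1\text{ on }\Gamma_c\Big\}.
$$

We need the classical flow formulation of this quantity, which goes back to Beckmann [2].

**Lemma 2.1.** *It holds that $K(m)=\inf\{\|Q\|_{L^1}:Q\in\mathcal Q(\Gamma_c),\ \operatorname{div}_\Gamma Q=m\}$.*

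*Proof.* Call the infimum $I$. Integration by parts gives $K(m)\le I$.

Fix an admissible field $Q_0$. By the Hahn-Banach theorem, there is a tangent field $\omega$ with $|\omega|\le1$ that annihilates the divergence-free elements of $\mathcal Q(\Gamma_c)$ and satisfies $\int\omega\cdot Q_0=I$. By de Rham's theorem $\omega=-\nabla_\Gamma h$ on $\Gamma_c$, so $\int hm=I$. Compose $h$ with a diffeomorphism that is $C^1$-close to the identity and maps $\bar\Gamma_c$ into $\Gamma_c$, then mollify and extend. This changes the integral and the gradient bound arbitrarily little. Hence $K(m)\ge I$. $\square$

### 2.3 The linearized equation

Fix a state $y$ and put

$$
\langle Lz,\phi\rangle=\int_\Omega(\nabla z-y\otimes z-z\otimes y):\nabla\phi\,dx .
$$

The operator $L:\mathbf V\to\mathbf X'$ is Fredholm, because the convective terms are compact and $\mathbf X/\mathbf V$ has finite dimension. Let $\mathbf V_0$ be a closed complement of its kernel. As usual in boundary control (compare [4]), surjectivity reduces to uniqueness for an adjoint Cauchy problem.

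**Lemma 2.2.** *Let $B$ be a sufficiently small ball centred on $\Gamma_c$. There are finitely many smooth solenoidal fields $G_1,\dots,G_l$, with traces compactly supported in $B\cap\Gamma$, such that*

$$
\mathcal L(w,\mu)=L(w+G_\mu),\qquad G_\mu=\sum_j\mu_jG_j,
$$

*is an isomorphism from $\mathbf V_0\times\mathbb R^l$ onto $\mathbf X'$.*

*Proof.* It suffices to show that $\lambda\in\mathbf X$ vanishes if $\langle Lz,\lambda\rangle=0$ for all solenoidal $z\in C_c^\infty(\Omega\cup B)^n$. Extend $\lambda$ to $B\setminus\Omega$ by its constant boundary value $\vec e$, and extend $y$ smoothly. Then

$$
-\Delta\lambda-(\nabla\lambda+\nabla\lambda^T)y+\nabla\pi=0,\qquad\operatorname{div}\lambda=0\qquad\text{in }\Omega\cup B,
$$

so $\lambda$ is smooth there. Taking the curl and using $\Delta\lambda=-\operatorname{curl}\operatorname{curl}\lambda$, we find that $\Lambda=(\lambda-\vec e,\operatorname{curl}\lambda)$ locally satisfies $|\Delta\Lambda|\le C|\nabla\Lambda|$. By Aronszajn's theorem [1], a solution of this inequality on a connected open set vanishes identically if it vanishes on an open subset. Hence $\lambda\equiv\vec e$. Since $\lambda$ vanishes on a component of $\Gamma$, we get $\lambda=0$. $\square$

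### 2.4 The cell problem

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $S=\mathbb T\times(0,\infty)$, with coordinates $(\xi,\zeta)$. A bar denotes the mean over $\xi$. Velocities on $S$ have $n$ components, and for $n=3$ the gradient is $(\partial_\xi,\partial_\zeta,0)$. Put $H^k_\gamma=\{f:e^{\gamma\zeta}f\in H^k(S)\}$.

Let $\mathcal T$ be the space of mean-free $\mathbb R^n$-valued trigonometric polynomials of degree at most two. For $T\in\mathcal T$ we seek a decaying solution of

$$
-\Delta V+\operatorname{div}(V\otimes V)+\nabla P=0,\qquad\operatorname{div}V=0,\qquad(V-\bar V)|_{\zeta=0}=T. \tag{2.2}
$$

The mean boundary value is left free.

**Lemma 2.3.** *There is $r_0>0$ such that, for $|T|<r_0$, problem (2.2) has a unique small solution in $H^2_{1/2}\times H^1_{1/2}$. It depends smoothly on $T$ in every $H^k_{1/2}$ and satisfies*

$$
8C_H\,\zeta|V|\le1. \tag{2.3}
$$

*The linearization of (2.2) at $V$ is uniquely solvable in $\bigcap_kH^k_{1/4}$ for every force and divergence in that space and every smooth mean-free boundary datum. Its solution depends smoothly on $T$ and the data.*

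*Proof.* Consider first the Stokes operator

$$
(V,P)\mapsto(f,\sigma,T)=\big(-\Delta V+\nabla P,\ \operatorname{div}V,\ (V-\bar V)|_{\zeta=0}\big).
$$

For $0<\gamma<1$ it is an isomorphism from $H^{k+2}_\gamma\times H^{k+1}_\gamma$ onto the product of $H^k_\gamma$, $H^{k+1}_\gamma$ and the mean-free part of $H^{k+3/2}(\mathbb T)$.

Indeed, the means are found by integrating

$$
-\bar V_j''=\bar f_j\quad(j\ne2),\qquad\bar V_2'=\bar\sigma,\qquad\bar P'=\bar f_2+\bar\sigma'
$$

from infinity. For the modes $e^{i\ell\xi}$ with $\ell\ne0$, extend the data to $\zeta\in\mathbb R$ and use the weighted Fourier transform. This is possible because $|\ell^2+(\eta+i\gamma)^2|\ge(1-\gamma^2)(\ell^2+\eta^2)$. The boundary values are then corrected, uniquely, by the decaying homogeneous solutions. These have stream functions $(c_1+c_2\zeta)e^{-|\ell|\zeta+i\ell\xi}$ and third components $c_3e^{-|\ell|\zeta+i\ell\xi}$.

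Since $H^2_{1/2}$ is an algebra, the inverse function theorem solves (2.2). Inserting the solution into the quadratic term gains one derivative at a time, and this also gives smooth dependence in all norms. For small $r_0$, (2.3) holds and the linearization is a small perturbation of the Stokes operator with $k=0$, $\gamma=1/4$. The same bootstrap applies to it. $\square$

We define the flux and the cost of a cell by

$$
q(T)=\int_0^\infty\bar V\,d\zeta,\qquad\mathcal E(T)=\int_0^\infty\zeta\,\overline{|V|^2}\,d\zeta .
$$

Averaging (2.2) gives $\bar V_2=0$ and $\bar V_j'=\overline{V_jV_2}$ for $j\ne2$. Therefore

$$
q_2=0,\qquad q_j=-\int_0^\infty\zeta\,\overline{V_jV_2}\,d\zeta\quad(j\ne2). \tag{2.4}
$$

We need two families of cells. The first carries mass cheaply. The second is tangential and carries any prescribed small flux.

**Lemma 2.4.** *(a) There are $U\in\mathcal T$ and $q_0>0$ such that, as $\tau\to0$,*

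$$
q(\tau U)=q_0\tau^2\,\mathbf f+O(\tau^3),\qquad\mathcal E(\tau U)=C_nq_0\tau^2+O(\tau^3).
$$

*Here $\mathbf f=(1,0)$ if $n=2$. If $n=3$, then $\mathbf f=(0,0,1)$ and $U_2=0$.*

*(b) Let $T_{a,b}=(a\cos\xi+b_1\cos2\xi,\ 0,\ b_2\sin\xi)$, with the last entry omitted if $n=2$. For small $|a|$ we have $q(T_{a,0})=0$. For every small $a>0$ there is $q_a>0$ such that $b\mapsto q(T_{a,b})$ has a smooth inverse $b_a$ on $\{q_2=0,\ |q|<2q_a\}$, with $b_a(0)=0$ and $|b_a|\le a$.*

*Proof.* Write $(V_1,V_2)=(\Psi_\zeta,-\Psi_\xi)$.

(a) For $n=2$, let $U$ be the trace of the Stokes solution with

$$
\Psi=e^{-\zeta}\big((1+\zeta)\cos\xi+\sqrt3(1-\zeta)\sin\xi\big).
$$

This solution has $\overline{V_1V_2}=-\sqrt3e^{-2\zeta}$ and $\overline{|V|^2}=(8-8\zeta+4\zeta^2)e^{-2\zeta}$. By (2.4), $q_0=\sqrt3/4$, and the coefficient of $\tau^2$ in the cost is $3/2=C_2q_0$.

For $n=3$, take $\Psi=\zeta e^{-\zeta}\cos\xi$ and $V_3=-\sqrt2e^{-\zeta}\sin\xi$. Then $\overline{V_1V_2}=0$, $\overline{V_2V_3}=-\zeta e^{-2\zeta}/\sqrt2$ and $\overline{|V|^2}=(\frac32-\zeta+\zeta^2)e^{-2\zeta}$. Hence $q_0=\sqrt2/8$, and the cost coefficient is $1/2=C_3q_0$.

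(b) The datum $T_{a,0}$ is invariant under the reflection $\xi\mapsto\pi-\xi$, $V_1\mapsto-V_1$, and it gives $V_3=0$. Thus $q(T_{a,0})=0$. The component $q_1$ does not depend on $b_2$. For $n=3$, (2.4) gives $\partial_{b_2}q_3(T_{a,0})=-a/8+O(a^2)$. It remains to show that $\partial_{b_1}q_1(T_{a,0})\ne0$.

The stream function solves $\Delta^2\Psi=\Psi_\zeta\Delta\Psi_\xi-\Psi_\xi\Delta\Psi_\zeta$. Its first-order part is

$$
af_1\cos\xi+b_1f_2\cos2\xi,\qquad f_j=\zeta e^{-j\zeta},
$$

for which $\overline{V_1V_2}=0$. Up to a multiple of $b_1^2$, the second-order source is

$$
a^2e^{-2\zeta}\sin2\xi+ab_1e^{-3\zeta}\big((3-4\zeta)\sin\xi+5\sin3\xi\big).
$$

Hence the second-order terms with frequencies one and two are $ab_1k_1\sin\xi+a^2k_2\sin2\xi$, where

$$
k_1=\frac{(3-2\zeta)e^{-\zeta}-(3+4\zeta)e^{-3\zeta}}{64},\qquad k_2=\frac{\zeta^2e^{-2\zeta}}{32}.
$$

By (2.4), $q_1$ has no terms of degree below three, and the coefficient of $a^2b_1$ is

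$$
\sum_{j=1}^2\frac j2\int_0^\infty\zeta(f_j'k_j-f_jk_j')\,d\zeta=\frac3{2048}-\frac3{4096}=\frac3{4096}.
$$

So $\partial_{b_1}q_1(T_{a,0})=3a^2/4096+O(a^3)$, and the inverse function theorem applies. $\square$

## 3 Oscillating wall layers

A *patch* is a non-empty open set $\Sigma\subset\Gamma_c$ together with a smooth phase $\theta:\Sigma\to\mathbb T$ such that $\kappa=|\nabla_\Gamma\theta|>0$. Put $t=\nabla_\Gamma\theta/\kappa$, $N=-\mathbf n$ and, for $n=3$, $t'=t\times N$. Let $R(s)$ be the orthogonal matrix with columns $t,N$, or $t,N,t'$. For $T\in\mathcal T$, let $\tilde T$ be the mean-free primitive of its second component $T_2$. Throughout, $\delta\to0$ with $1/\delta\in\mathbb N$.

### 3.1 Insertion of one layer

**Proposition 3.1.** *Let $y$ be a state and $(\Sigma,\theta)$ a patch. In each of the two cases below there are, for small $\delta$, states $y^\delta$ and fields $Q^\delta\in\mathcal Q(\Sigma)$ such that*

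$$
F(y^\delta)=F(y),\qquad(y^\delta-y)\cdot\mathbf n=-\operatorname{div}_\Gamma Q^\delta\quad\text{on }\Gamma_b .
$$

*Moreover, $y^\delta\to y$ in every $H^1(\Omega_\varepsilon)$, $\int d\,|y^\delta-y|\to0$, and $\int d\,|y^\delta-y|^2$ has a limit, called the cost of the layer.*

*(a) Given $T\in C_c^\infty(\Sigma;\mathcal T)$ with $|T|<r_0$, the cost is $\int_\Sigma\mathcal E(T)\,d\gamma$, and uniformly on $\Sigma$*

$$
Q^\delta=Rq(T)+\tilde T(s,\theta/\delta)\,t+o(1).
$$

*(b) Given a small $a>0$ and $Q\in\mathcal Q(\Sigma)$ with $|Q|\le q_a$, we have $Q^\delta=Q$ exactly. The cost is at most $Ca^2|\Sigma|$ with an absolute constant $C$.*

*Proof. Step 1: the cell data.* Take a small ball $B$ centred on $\Sigma$, with $\bar B\cap\Gamma\subset\Sigma$ and $B\cap\Gamma$ connected, and apply Lemma 2.2. Write $G_\mu\cdot\mathbf n=\operatorname{div}_\Gamma Q_\mu$, where $Q_\mu\in\mathcal Q(B\cap\Gamma)$ is linear in $\mu$.

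In case (a), put $T_\mu=T$. In case (b), choose $\chi\in C_c^\infty(\Sigma;[0,1])$ equal to one on $\operatorname{supp}Q$ and on $B\cap\Gamma$, and put

$$
T_\mu=T_{a\chi,\;b_a(R^{-1}(Q+Q_\mu))}.
$$

Then $Rq(T_\mu)=Q+Q_\mu$ and $\tilde T_\mu=0$. All estimates below are uniform for $\mu$ in a fixed small closed ball $M$ about zero.

*Step 2: an approximate solution.* Let $(V,P)(s,\cdot)$ solve (2.2) with datum $T_\mu(s)$. Set

$$
Y=\chi_0\,R\big(\delta^{-1}\kappa V+V^1\big),\qquad\Pi=\chi_0\big(\delta^{-2}\kappa^2P+\delta^{-1}\kappa P^1\big),
$$

evaluated at $s=s(x)$, $\xi=\theta(s)/\delta$, $\zeta=\kappa(s)d/\delta$. With $v=y+G_\mu$, the residual is

$$
\mathbf r=-\Delta Y+\operatorname{div}(Y\otimes Y+v\otimes Y+Y\otimes v)+\nabla\Pi .
$$

We have $\nabla(\theta\circ s)=\kappa t+O(d)$ and $\nabla((\kappa\circ s)d)=\kappa N+O(d)$. Apply the chain rule, expand each smooth coefficient as $c_0(s)+c_1(s)d+O(d^2)$, and substitute $d=\delta\zeta/\kappa$. The terms of order $\delta^{-3}$ in $\mathbf r$ and of order $\delta^{-2}$ in $\operatorname{div}Y$ vanish by (2.2). The next terms are, respectively,

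$$
\delta^{-2}\kappa^2R\big(-\Delta V^1+\operatorname{div}(V\otimes V^1+V^1\otimes V)+\nabla P^1-f\big),\qquad\delta^{-1}\kappa(\operatorname{div}V^1-\sigma),
$$

with derivatives taken in $(\xi,\zeta)$. The functions $f$ and $\sigma$ are independent of $\delta$, $V^1$ and $P^1$. They are finite sums of terms linear or quadratic in $V$, $P$ and their derivatives, with coefficients smooth in $(s,\mu)$ and polynomial in $\zeta$. Hence they lie in every $H^k_{1/4}$.

Lemma 2.3 gives $(V^1,P^1)$ for which both displayed terms vanish. As boundary datum for $V^1-\bar V^1$ we prescribe zero in the tangential components and $\operatorname{div}_s(\tilde T_\mu t)$ in the normal one, where $\operatorname{div}_s$ is taken at fixed $\xi$. All profiles are supported over a fixed compact subset of $\Sigma$. Their exponential decay absorbs the powers of $\zeta$ in the remainders and the derivatives of $\chi_0$. For some $c>0$ we obtain

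$$
|\mathbf r|\le C\delta^{-1}e^{-cd/\delta},\qquad|\operatorname{div}Y|+d\,|Y|\le Ce^{-cd/\delta}. \tag{3.1}
$$

*Step 3: the normal trace.* By construction,

$$
Y\cdot N=\operatorname{div}_\Gamma\big(\tilde T_\mu(s,\theta/\delta)t\big)+h(s)\quad\text{on }\Gamma_b,
$$

where $h=\bar V^1_2|_{\zeta=0}$ does not depend on $\delta$. For $\phi\in C^\infty(\bar\Omega)$, let $\delta\to0$ in

$$
\int_\Omega(\phi\operatorname{div}Y+Y\cdot\nabla\phi)\,dx=-\int_{\Gamma_b}\phi\,Y\cdot N\,d\gamma .
$$

By (3.1) and averaging in $\xi$, we get $\int Rq(T_\mu)\cdot\nabla\phi\,d\gamma=-\int\phi h\,d\gamma$. Consequently, for every $\delta$,

$$
Y\cdot\mathbf n=-\operatorname{div}_\Gamma\big(Rq(T_\mu)+\tilde T_\mu(s,\theta/\delta)t\big). \tag{3.2}
$$

In particular, $\operatorname{div}Y$ has mean zero. Bogovskii's operator gives $Z\in H_0^1(\Omega)^n$ with $\operatorname{div}(Y+Z)=0$ and $\|Z\|_{H^1}\le C\delta^{1/2}$.

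*Step 4: uniform invertibility.* For $\phi\in\mathbf X$ and $w\in H^1_0(\Omega)^n$, put

$$
\begin{aligned}
\langle\mathcal R,\phi\rangle&=\int_\Omega(\nabla Y-Y\otimes Y-v\otimes Y-Y\otimes v):\nabla\phi\,dx,\\
\langle\mathcal Bw,\phi\rangle&=-\int_\Omega(Y\otimes w+w\otimes Y):\nabla\phi\,dx .
\end{aligned}
$$

The functional $\mathcal R$ vanishes on the fields $\varphi_{\vec e}$ and equals $\int\mathbf r\cdot\phi$ on $\mathbf V$. Hardy's inequality and (3.1) give $\|\mathcal R\|_{\mathbf X'}\le C\|d\,\mathbf r\|_{L^2}\le C\delta^{1/2}$. They also give

$$
|\langle\mathcal Bw,\phi\rangle|\le2C_H\|\nabla w\|_{L^2}\big\|d\,|Y||\nabla\phi|\big\|_{L^2}. \tag{3.3}
$$

By (2.3), the right side is at most $\frac12\|\nabla w\|_{L^2}\|\nabla\phi\|_{L^2}$ for small $\delta$. For fixed $\phi$, the last factor in (3.3) tends to zero by (3.1).

We claim that the maps $(w,\mu')\mapsto\mathcal L(w,\mu')+\vartheta\mathcal Bw$ are bounded below on $\mathbf V_0\times\mathbb R^l$, uniformly for $0\le\vartheta\le1$, $\mu\in M$ and small $\delta$. Otherwise there are $\delta_j\to0$ and unit vectors $(w_j,\mu'_j)$ whose images tend to zero. By (3.3), every weak limit point lies in the kernel of $\mathcal L$. Thus $\mu'_j\to0$ and $w_j\to0$ in $L^2$. Testing with $w_j$ gives

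$$
\|\nabla w_j\|_{L^2}^2\le\tfrac12\|\nabla w_j\|_{L^2}^2+o(1),
$$

a contradiction. By the method of continuity, $\mathcal L+\mathcal B$ has a uniformly bounded inverse.

*Step 5: an exact solution.* For $\mu\in M$, consider the following equation for $(w,\mu')$:

$$
\mathcal L(w,\mu')+\mathcal Bw=-\mathcal R-(L+\mathcal B)Z+\mathcal H(w+G_{\mu'}+Z),
$$

where $\langle\mathcal H(z),\phi\rangle=\int z\otimes z:\nabla\phi$. Since $H^1\subset L^4$, the contraction principle gives a solution of norm $O(\delta^{1/2})$ that depends continuously on $\mu$. By Brouwer's theorem, the map $\mu\mapsto\mu'$ has a fixed point in $M$, and it is $O(\delta^{1/2})$.

At the fixed point, the equation says that

$$
y^\delta=y+G_\mu+Y+Z+w
$$

satisfies $\mathcal A(y^\delta)=\mathcal A(y)$. Hence $y^\delta$ is a state, and it has the same force by (2.1). By (3.2), we may take

$$
Q^\delta=Rq(T_\mu)+\tilde T_\mu(s,\theta/\delta)t-Q_\mu .
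$$

This has the asserted form in both cases.

Finally, $G_\mu+Z+w\to0$ in $H^1(\Omega)$. The field $Y$ tends to zero in $H^1(\Omega_\varepsilon)$, and $\int d\,|Y|\to0$. The substitution $\zeta=\kappa d/\delta$ and averaging in $\xi$ give $\int d\,|Y|^2\to\int_\Sigma\mathcal E(T_0)\,d\gamma$. In case (b), $\mathcal E(T_0)\le Ca^2$. $\square$

### 3.2 Successive layers

Each $y^\delta$ is again a smooth state, so Proposition 3.1 can be applied repeatedly. Costs add up, because $\int d\,f\cdot(y^\delta-y)\to0$ for every bounded $f$. More precisely, suppose that $y_0,y_1,\dots$ are obtained by successive layers. Given $\varepsilon>0$, we can choose each wavelength in turn so small that, for all $j$,

$$
\|y_j-y_0\|_{H^1(\Omega_\varepsilon)}\le\varepsilon,\qquad\int_\Omega d\,|y_j-y_0|^2\le\varepsilon+\text{total cost of the first $j$ layers}. \tag{3.4}
$$

**Lemma 3.2.** *For every $\varepsilon>0$ there is $\eta>0$ with the following property. Let $y$ be any state with $y\cdot\mathbf n=\operatorname{div}_\Gamma Q$ on $\Gamma_b$, where $Q\in\mathcal Q(\Gamma_c)$ and $\|Q\|_{L^1}\le\eta$. Then finitely many layers of total cost at most $\varepsilon$ turn $y$ into a tangential state.*

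*Proof.* Fix a smooth $\beta:\mathbb R\to[0,1]$ that vanishes on $(-\infty,-\frac12]$ and equals one on $[0,\infty)$. For small $a>0$, put

$$
Q^j=\frac{\beta(|Q|/q_a-j)}{\sum_{i\ge0}\beta(|Q|/q_a-i)}\,Q,\qquad j\ge0 .
$$

These fields are smooth, finitely many are non-zero, and their sum is $Q$. The denominator exceeds $|Q|/q_a$, so $|Q^j|\le q_a$. The support of $Q^j$ lies in $O_j$, where $O_0=\Gamma_c$ and $O_j=\{|Q|>jq_a/3\}$ for $j\ge1$.

Split each $Q^j$ by a partition of unity belonging to a fixed finite atlas of $\Gamma_b$. Apply Proposition 3.1(b) to each non-zero piece, on the intersection of $O_j$ with the chart. The resulting state is tangential, and the total cost is at most

$$
Ca^2\sum_j|O_j|\le Ca^2\big(|\Gamma_b|+3\|Q\|_{L^1}/q_a\big).
$$

Choose $a$ small and $\eta=q_a$. $\square$

## 4 The price of tangential control

**Theorem 4.1.** *In the setting of Section 1, let $\nu>0$ and let $y$ be any state, with control $u$. Then*

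$$
2\nu K(u\cdot\mathbf n)\le E(y)\le2\sqrt{5-n}\;\nu K(u\cdot\mathbf n).
$$

*The upper bound holds along an imitation that converges in every $H^1(\Omega_\varepsilon)$ and satisfies $F(y_k)=F(y)$ for all $k$.*

Write $m=u\cdot\mathbf n$. We prove the two inequalities separately.

### 4.1 Proof of the lower bound

Let $h\in C^\infty(\Gamma_b)$. Put $\pi(x)=\chi_0(d)\,h(s(x))$ and

$$
\lambda_i=\frac16\sum_j\partial_j\Big(d^3(\partial_i\pi\,\partial_jd-\partial_id\,\partial_j\pi)\Big).
$$

The field $\lambda$ is solenoidal, since it is the divergence of a skew matrix. Near $\Gamma_b$ we have $\nabla\pi\cdot\nabla d=0$, so $\lambda-\frac12d^2\nabla\pi$ is $d^3$ times a smooth field. Hence $\lambda$ and $\nabla\lambda$ vanish on $\Gamma$, and

$$
\partial_j\lambda_i=d\,\partial_i\pi\,\partial_jd+O(d^2),\qquad\Delta\lambda-\nabla\pi=O(d). \tag{4.1}
$$

Test the momentum equation with $\lambda$ and the continuity equation with $\pi$. Every state $v$ then satisfies

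$$
\int_{\Gamma_b}h\,v\cdot\mathbf n\,d\gamma=\int_\Omega\big(v\cdot(\nabla\pi-\Delta\lambda)-v\otimes v:\nabla\lambda\big)dx. \tag{4.2}
$$

Now assume $|\nabla_\Gamma h|\le1$ on $\Gamma_c$. Let $(y_k)$ be an imitation and put $z_k=y_k-y$. We may suppose that $\int d\,|z_k|^2$ converges to a finite number $A$. Splitting $\Omega$ into $\Omega_\varepsilon$ and its complement and using the Cauchy-Schwarz inequality, we find $\int d\,|z_k|\to0$.

Subtract (4.2) for $y_k$ from (4.2) for $y$. By (4.1), the terms linear in $z_k$ tend to zero. Thus

$$
\int_{\Gamma_b}hm\,d\gamma=\lim_{k\to\infty}\int_\Omega z_k\otimes z_k:\nabla\lambda\,dx .
$$

The contribution of $\Omega_\varepsilon$ vanishes in the limit. For small $\varepsilon$, on the complement we have $\nabla\pi\perp\nabla d$ and $|\nabla\pi|\le1+C\varepsilon$. The integrand there is therefore at most $(\frac12+C\varepsilon)\,d\,|z_k|^2$. It follows that $\int hm\le A/2$. Taking the supremum over $h$ gives $2K(m)\le A$. $\square$

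### 4.2 Proof of the upper bound

Fix $0<\varepsilon<1$ and take $\eta$ from Lemma 3.2. By Lemma 2.1, there is $Q_0\in\mathcal Q(\Gamma_c)$ with $\operatorname{div}_\Gamma Q_0=m$ and $\|Q_0\|_{L^1}\le K(m)+\varepsilon$.

After $j$ layers the normal velocity is $\operatorname{div}_\Gamma Q_j$, where $Q_j$ is $Q_0$ minus the fields $Q^\delta$ of those layers. We claim that finitely many layers achieve

$$
\|Q_j\|_{L^1}\le\eta\quad\text{at total cost at most}\quad(C_n+\varepsilon)\big(\|Q_0\|_{L^1}+\varepsilon\big). \tag{4.3}
$$

Lemma 3.2 then gives a tangential state with force $F(y)$. In view of (3.4), letting $\varepsilon\to0$ proves the theorem. To prove (4.3), choose $\rho>0$ with $3\rho|\Gamma_b|\le\min(\eta,\varepsilon)$.

*The case $n=3$.* Every point $s_0\in\operatorname{supp}Q_0$ lies in a patch on which $\big|Q_0-|Q_0(s_0)|\,t'\big|<\rho$, because $t'(s_0)$ can be any unit tangent vector. Cover the support by finitely many such patches $\Sigma_i$, with base points $s_i$. Choose $\chi_i\in C_c^\infty(\Sigma_i)$ with $\sum\chi_i^2\le1$ and with equality on $\operatorname{supp}Q_0$. The functions $\alpha_i=\chi_i|Q_0(s_i)|^{1/2}$ satisfy

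$$
\Big|Q_0-\sum_i\alpha_i^2t_i'\Big|\le\rho,\qquad\sum_i\alpha_i^2\le|Q_0|+\rho .
$$

On each $\Sigma_i$, apply Proposition 3.1(a) $J$ times with $T=\alpha_i(Jq_0)^{-1/2}U$. Here $\tilde U=0$. By Lemma 2.4(a), the fields $Q^\delta$ add up to $\sum\alpha_i^2t_i'+O(J^{-1/2})+o(1)$. The costs add up to $C_3\sum\int\alpha_i^2+O(J^{-1/2})$. Taking $J$ large and the wavelengths small gives (4.3).

*The case $n=2$.* Now $\tilde U\ne0$. A layer of amplitude $\tau$ removes a flux of order $\tau^2$ and adds an oscillating flux of order $\tau$. We choose each layer according to the current field $Q_j$, so that the oscillation cannot reverse its direction. The oscillation then leaves the $L^1$ norm unchanged in the limit.

Write $q(\tau U)=(\hat q(\tau),0)$. By Lemma 2.4(a), there is $\tau_0>0$ with $\tau_0|U|<r_0$ such that, for $0\le\tau\le\tau_0$,

$$
\hat q(\tau)\ge\tfrac12q_0\tau^2,\qquad\mathcal E(\tau U)\le(C_2+\varepsilon)\hat q(\tau),\qquad\hat q(\tau)+\tau\|\tilde U\|_\infty\le\rho. \tag{4.4}
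$$

Suppose that $Q_j$ has been constructed. If it vanishes identically, we stop. Otherwise $\{Q_j\ne0\}$ is a patch with $t=Q_j/|Q_j|$, the phase on each component being a multiple of arc length. With $\beta$ as in Lemma 3.2, apply Proposition 3.1(a) with

$$
T=\alpha_jU,\qquad\alpha_j=\tau_0\,\beta(|Q_j|/\rho-2).
$$

On the support of $\alpha_j$ we have $|Q_j|>\rho$. The last inequality in (4.4) therefore gives, uniformly on $\Gamma_b$,

$$
|Q_{j+1}|=|Q_j|-\hat q(\alpha_j)-\alpha_j\tilde U(\theta/\delta)+o(1).
$$

Since $\tilde U$ has mean zero, a sufficiently small wavelength yields

$$
\begin{aligned}
\|Q_{j+1}\|_{L^1}&\le\|Q_j\|_{L^1}-\int\hat q(\alpha_j)\,d\gamma+2^{-j-1}\varepsilon,\\
\|Q_{j+1}\|_{L^2}^2&\le\|Q_j\|_{L^2}^2+\|\tilde U\|_\infty^2\int\alpha_j^2\,d\gamma+2^{-j}.
\end{aligned}
$$

The first inequality implies

$$
\sum_j\int\hat q(\alpha_j)\,d\gamma\le\|Q_0\|_{L^1}+\varepsilon .
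$$

Together with (4.4), this gives the cost bound in (4.3) and shows that $\sum_j\int\alpha_j^2<\infty$.

Suppose that the iteration never stops. The second inequality shows that $Q_j$ is bounded in $L^2$. Since $\alpha_j=\tau_0$ on $\{|Q_j|\ge2\rho\}$, the measure of this set tends to zero. By the Cauchy-Schwarz inequality,

$$
\limsup_{j\to\infty}\|Q_j\|_{L^1}\le2\rho|\Gamma_b|<\eta .
$$

Thus (4.3) holds after finitely many steps. $\square$

### 4.3 When impermeability passes to the limit

**Corollary 4.2.** *Let $y$ be a state that is not tangential, and let $\sigma\ge0$. Then $y$ is a limit of tangential states in $L^2(\Omega,d^\sigma dx)$ if and only if $\sigma>1$.*

*Proof.* For $\sigma>1$, the imitation in Theorem 4.1 satisfies

$$
\int_\Omega d^\sigma|y_k-y|^2\le C\varepsilon^{\sigma-1}+C\|y_k-y\|_{L^2(\Omega_\varepsilon)}^2
$$

for every $\varepsilon>0$. For $\sigma\le1$, (4.1) shows that the right side of (4.2) is continuous on $L^2(\Omega,d^\sigma dx)$. Hence the condition $v\cdot\mathbf n=0$ on $\Gamma_b$ passes to the limit. $\square$

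The finiteness of the price is a nonlinear effect. For the Stokes equations the quadratic term in (4.2) is absent, and the argument of Section 4.1 gives $E(y)=\infty$ whenever $u\cdot\mathbf n\not\equiv0$.

## 5 Attainable lift and drag

**Theorem 5.1.** *Assume that $\Gamma_b\ne\Gamma$ and that $g$ has zero flux through each component of $\Gamma\setminus\Gamma_b$. Then, for every $\nu>0$,*

$$
\{F(y):y\text{ is a tangential state}\}=\{F(y):y\text{ is a state}\},
$$

*and this set is open in $\mathbb R^n$. If $\Gamma_c=\Gamma_b$, it is all of $\mathbb R^n$.*

*Proof.* The equality follows from Theorem 4.1. By Lemma 2.2 and the inverse function theorem, the map $(w,\mu)\mapsto\mathcal A(y+w+G_\mu)$ covers a neighbourhood of $\mathcal A(y)$ in $\mathbf X'$. By (2.1), all forces near $F(y)$ are attained.

Now let $\Gamma_c=\Gamma_b$ and $F_*\in\mathbb R^n$. As in the theory of steady fall [10], we prescribe the force and solve for a constant boundary velocity. Hopf's construction [3] gives a solenoidal extension $G\in H^1(\Omega)^n$ of $g$ that vanishes near $\Gamma_b$ and satisfies $\big\||G||w|\big\|_{L^2}\le\frac12\|\nabla w\|_{L^2}$ for all $w\in\mathbf X$. Since $\int_{\Gamma_b}\mathbf n\,d\gamma=0$, we have $\int w\cdot((G+w)\cdot\nabla)w=0$ for $w\in\mathbf X$. Therefore

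$$
\langle\mathcal A(G+w),w\rangle\ge\tfrac12\|\nabla w\|_{L^2}^2-C\|\nabla w\|_{L^2}.
$$

Galerkin's method and the compact embedding $H^1\subset L^4$ give $w\in\mathbf X$ such that

$$
\langle\mathcal A(G+w),\phi\rangle=-F_*\cdot\phi|_{\Gamma_b}\qquad\text{for all }\phi\in\mathbf X .
$$

Thus $G+w$ is a state with constant control and force $F_*$. $\square$

We finally return to the problem of [5] with tangential controls, under the assumptions of Theorem 5.1 and with linearly independent lift and drag directions. Without control bounds and regularization, no smooth control maximizes the lift under a drag constraint, however small $\Gamma_c$ is, because the attainable set is open. If the whole surface of the body can slide, then every drag constraint can be met, and the lift is unbounded under each of them. In that case, the admissible pair assumed in [5, Theorem 3.1] exists among tangential controls as soon as the set of permitted control values contains a sufficiently large ball about the origin.

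## References

[1] N. Aronszajn. A unique continuation theorem for solutions of elliptic partial differential equations or inequalities of second order. *J. Math. Pures Appl.*, 36:235–249, 1957.

[2] M. Beckmann. A continuous model of transportation. *Econometrica*, 20:643–660, 1952.

[3] G. P. Galdi. *An introduction to the mathematical theory of the Navier-Stokes equations. Steady-state problems*. Second edition, Springer, New York, 2011.

[4] M. D. Gunzburger, L. S. Hou, and Th. P. Svobodny. Analysis and finite element approximation of optimal control problems for the stationary Navier-Stokes equations with Dirichlet controls. *RAIRO Modél. Math. Anal. Numér.*, 25:711–748, 1991.

[5] C. John and D. Wachsmuth. Optimal Dirichlet boundary control of Navier-Stokes equations with state constraint. RICAM-Report 2009-18.

[6] U. Lācis, Y. Sudhakar, S. Pasche, and S. Bagheri. Transfer of mass and momentum at rough and porous surfaces. *J. Fluid Mech.*, 884:A21, 2020.

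[7] H. Lee, R. Guy, and W. D. Ristenpart. Steady streaming and pumping driven by two frequency oscillations. Abstract, APS Division of Fluid Dynamics Meeting, 2023.

[8] M. J. Lighthill. On displacement thickness. *J. Fluid Mech.*, 4:383–392, 1958.

[9] N. Riley. Steady streaming. *Annu. Rev. Fluid Mech.*, 33:43–65, 2001.

[10] H. F. Weinberger. On the steady fall of a body in a Navier-Stokes fluid. *Proc. Sympos. Pure Math.*, 23:421–439, 1973.

[11] *Global controllability of the Navier-Stokes equations with a scalar control*. Preprint, arXiv:2612.48905.

[12] *Small time global controllability of Navier-Stokes equations*. Preprint, arXiv:2612.24492.
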